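# A Short Convergence Proof for Bandit Learning in Continuous Games under Feedback Delays via Summation by Parts

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Players in a continuous game often observe nothing but their realized costs, and only after a delay. For this setting, Huang and Hu proposed mirror descent with queued residual pseudo-gradient estimates. Their main theorem states that in pseudo-monotone plus games the sequence of play converges almost surely to a critical point. We give a short, self-contained proof over the full parameter range. The estimates applied differ from the estimates generated by the increments of a backlog, so one summation by parts removes the delays. The proof also dispenses with two hypotheses: the delays may be both heterogeneous and unbounded, and the queue may be served in any order.

## I. INTRODUCTION

In many networked systems, self-interested agents must learn to act from the costs they experience, with no access to gradients. When these costs are reported late and out of order, the convergence analysis becomes cumbersome. At a given iteration some players are idle, while others use estimates of different ages, whose randomness may already have affected the current state. The objective of this work is to show that none of this needs to be tracked. It is enough to count the estimates that have not yet been used.

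*Related Work:* For instantaneous feedback, Bravo et al. [2] proved almost sure (a.s.) convergence of bandit mirror descent (MD) in strictly monotone games. Zhang et al. [3] introduced residual feedback to reduce the variance of single-query estimates, and Huang and Hu [4] carried it over to games. For delayed feedback, Héliou et al. [5] queued the observations and served the oldest first. Huang and Hu [1] combined this queue with residual estimates and obtained the theorem treated here. Theirs is the only earlier proof of it that we know. It requires the delays to be bounded or common to all players, and the remaining case is left open in [1].

Our tools have precedents. The amount of outstanding feedback governs regret bounds from Joulani et al. [6] to Esposito et al. [7], and our Lemma 3 is a variant of the bound on unused samples in [5]. Stich and Karimireddy [8] and Mishchenko et al. [9] shift the iterate by the sum of unapplied gradient steps to obtain a virtual iterate. That device does not extend directly to constrained problems [10]. We keep the sum of unapplied estimates but treat it by summation by parts, a classical technique for telescoping noise in stochastic approximation [11]. The concluding cluster-point argument is standard and follows [1].

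*Contributions:* First, we prove [1, Thm. 1] without idle-iteration events, bounds on the age of an estimate, a delay-dependent filtration, or smoothed objectives. Second, the same proof covers heterogeneous growing delays and arbitrary service orders. Beyond elementary convex analysis, we use only the existence of solutions to variational inequalities and the convergence of $L^2$-bounded martingales.

*Basic Notations:* Superscripts index players, and omitting the superscript stacks the players' vectors. We use the Euclidean norm, which loses nothing because a change of norm affects only constants. The constants in $O(\cdot)$ are deterministic and independent of the iteration index.

## II. SETUP AND PRELIMINARIES

### A. Problem Setup

Player $i\in\{1,\dots,N\}$ chooses $x^i\in\mathcal X^i\subseteq\mathbb R^{n^i}$ and incurs the cost $J^i(x^i;x^{-i})$. Let $\mathcal X:=\prod_i\mathcal X^i$. The pseudo-gradient $F$ has blocks $F^i:=\nabla_{x^i}J^i$.

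**Assumption 1.** Each $\mathcal X^i$ is compact and convex with nonempty interior, each $J^i$ is $C^1$ on $\mathcal X$, and $F$ is Lipschitz.

Lipschitz continuity of $F$ is a standing property in [1], stated just after its Assumption 1 and used in its proof. We list it explicitly because it does not follow from $C^1$ regularity.

**Definition 1.** A point $z\in\mathcal X$ is a *critical point* (CP) if $\langle F(z),x-z\rangle\ge0$ for all $x\in\mathcal X$.

Such a point exists for every continuous map on a nonempty compact convex set [12, Cor. 2.2.5].

**Assumption 2** (Pseudo-monotone plus). If $x,y\in\mathcal X$ and $\langle F(y),x-y\rangle\ge0$, then $\langle F(x),x-y\rangle\ge0$, with equality only if $F(x)=F(y)$.

### B. Setup for Feedback Delays

At iteration $k$ the players take the joint action $\hat X_k$. Player $i$ learns the cost $\hat J^i_k:=J^i(\hat X_k)$ at iteration $\lceil k+d^i_k\rceil$.

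**Assumption 3.** The random delays satisfy $0\le d^i_k\le\bar d(k):=k^{\alpha_d}+\bar d$, where $\bar d\ge0$ and $0\le\alpha_d<1$.

We do not impose [1, Assumption 4], which requires bounded or common delays.

### C. Mirror Map and Mirror Descent

Each player has a distance generating function $\psi^i$ as in [1]. It is differentiable and $\mu$-strongly convex on an open convex domain whose closure contains $\mathcal X^i$. Its gradient is onto and diverges at the boundary of the domain. With $\psi(x):=\sum_i\psi^i(x^i)$, define for $z\in\mathcal X$ and $x\in\mathcal X\cap\operatorname{dom}\psi$

$$
D(z,x):=\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle\ \ge\ \tfrac\mu2\|z-x\|^2 .
$$

At boundary points of the domain, $\psi(z)$ denotes the lower limit of $\psi$. The next assumption, which is [1, Assumption 5], presupposes that this value is finite on $\mathcal X$.

**Assumption 4** (Bregman reciprocity). If $x_k\to z\in\mathcal X$, then $D(z,x_k)\to0$.

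The prox-mapping $P_x(y):=\operatorname{argmin}_{x'\in\mathcal X}\{\langle y,x-x'\rangle+D(x',x)\}$ takes values in $\mathcal X\cap\operatorname{dom}\psi$ and acts on each player's block separately. It has the following standard properties, proved in Appendix A.

**Lemma 1.** If $x^+=P_x(-y)$, then $\|x^+-x\|\le\|y\|/\mu$ and, for all $z\in\mathcal X$,

$$
D(z,x^+)\le D(z,x)-\langle y,x-z\rangle+\|y\|^2/\mu .
$$

## III. BANDIT MIRROR DESCENT WITH FEEDBACK DELAYS

### A. Residual Pseudo-Gradient Estimate

Fix balls $\mathbb B(p^i,r^i)\subseteq\mathcal X^i$ and query radii $0<\delta_k\le\min_ir^i$, so that the actions below are feasible. Let $X_k$ be the state at iteration $k$. Set $\hat X_1:=X_1$ and $G_1:=0$, and for $k\ge2$ let

$$
\bar X^i_k:=X^i_k+\frac{\delta_k}{r^i}(p^i-X^i_k),\qquad
\hat X^i_k:=\bar X^i_k+\delta_ku^i_k,\qquad
G^i_k:=\frac{n^i}{\delta_k}\big(\hat J^i_k-\hat J^i_{k-1}\big)u^i_k. \tag{1}
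$$

In particular, $\hat X_k-X_k=O(\delta_k)$ and $G_k=O(1/\delta_k)$.

The directions are drawn afresh: given $\mathcal F_k:=\sigma(X_1,\dots,X_k,u_2,\dots,u_{k-1})$, the vectors $u^1_k,\dots,u^N_k$ are independent and uniform on their unit spheres. Thus delays may react to past play, but cannot foresee directions not yet drawn. The estimate $G_k$ is $\mathcal F_{k+1}$-measurable, however late the players learn its value. Its bias is bounded as follows, with the proof in Appendix A.

**Lemma 2.** Under Assumption 1, $B_k:=\mathbb E[G_k\mid\mathcal F_k]-F(X_k)=O(\delta_k)$ a.s.

### B. Feedback Utilization Strategy

For $t\ge2$, the estimate $G^i_t$ joins player $i$'s queue as soon as both $\hat J^i_{t-1}$ and $\hat J^i_t$ have arrived. At iteration $k$, after that iteration's arrivals, the player removes one estimate from the queue and calls it $\hat G^i_k$. If the queue is empty, $\hat G^i_k:=0$. In [1] the oldest estimate is removed, whereas we allow any rule based on the past.

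Call $G^i_t$ *pending* after iteration $k$ if $2\le t\le k$ and it has not been removed, whether or not it has joined the queue. The following count is proved in Appendix B.

**Lemma 3.** Under Assumption 3, each player has at most $\lceil\bar d(k)\rceil$ pending estimates after iteration $k$.

### C. The MD Algorithm with Feedback Delays

**Algorithm 1** (from [1], with any service order). Choose $X_1\in\mathcal X\cap\operatorname{dom}\psi$. For $k=1,2,\dots$:

1. Play $\hat X_k$ as in Section III-A.
2. Receive the feedback now due and obtain $\hat G_k$ as in Section III-B.
3. Set $X_{k+1}:=P_{X_k}(-\gamma_k\hat G_k)$.

The step sizes and radii are those of [1], namely $\gamma_k=\gamma_0/(k+K_\gamma)^{\alpha_\gamma}$ and $\delta_k=\delta_0/(k+K_\delta)^{\alpha_\delta}$, with

$$
\tfrac12<\alpha_\gamma\le1,\qquad \alpha_\gamma>\alpha_\delta,\qquad \alpha_\gamma+\alpha_\delta>1,\qquad 2\alpha_\gamma-\alpha_d>1. \tag{2}
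$$

The next two results are proved in Appendices B and C, respectively.

**Lemma 4.** Under Assumption 1 and (2), $G_k=O(1)$ and $\hat G_k=O(1)$.

**Theorem 1.** Let Assumptions 1–4 and (2) hold, and let all players follow Algorithm 1. Then, with probability one, the sequence of play $(\hat X_k)$ converges to a critical point.

Restricting to oldest-first service and to bounded or common delays gives [1, Thm. 1].

## IV. COMPARISON WITH THE ORIGINAL ANALYSIS

The proof in [1] compares each applied estimate with the gradient at the state where it originated. This requires an induction bounding the age of the estimate, a separate treatment of iterations at which only some players move, and a lemma showing that the step sizes still sum to infinity over the iterations at which all move. The second of these is where bounded or common delays are needed. We instead compare $\hat G_k$ with $G_k$, and identity (4) below replaces all three steps.

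This choice also avoids a difficulty in [1], where the noise of an estimate is treated as independent of the state at which it is applied. Suppose that $d^i_1=3$ and all other delays vanish. Then $G_3$ is applied at iteration 3 and $G_2$ at iteration 4. Since $G_3$ involves $\hat J_2$, the state $X_4$ in general already depends on $u_2$. In our proof the noise of $G_k$ is paired only with $X_k$, which is fixed before $u_k$ is drawn.

## V. CONCLUSION

Delays contribute only a convergent series to the basic inequality of mirror descent. This observation gives a short proof of the theorem of Huang and Hu and extends it, under the same parameter conditions, to the heterogeneous growing delays they left open. We have not addressed whether the condition $2\alpha_\gamma-\alpha_d>1$ is necessary.

## APPENDIX

### A. Properties of the Prox-Mapping and the Estimate

*Proof of Lemma 1.* Expanding $D$ and using the first-order optimality of $x^+$ gives, for $z\in\mathcal X$,

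$$
D(z,x^+)-D(z,x)+D(x^+,x)=\langle\nabla\psi(x)-\nabla\psi(x^+),z-x^+\rangle\le\langle y,z-x^+\rangle .
$$

Taking $z=x$ yields $\mu\|x^+-x\|^2\le\langle y,x-x^+\rangle$, hence the first claim. The second follows because $D(x^+,x)\ge0$ and $\langle y,x-x^+\rangle\le\|y\|^2/\mu$. ∎

*Proof of Lemma 2.* It suffices to consider $k\ge2$. The segment from $(\bar X^i_k;\hat X^{-i}_k)$ to $\hat X_k$ lies in $\mathcal X$, within $O(\delta_k)$ of $X_k$. Since $F^i$ is Lipschitz, the mean value theorem on this segment gives

$$
G^i_k=\frac{n^i}{\delta_k}\Big[J^i(\bar X^i_k;\hat X^{-i}_k)-\hat J^i_{k-1}\Big]u^i_k+n^i\langle F^i(X_k),u^i_k\rangle u^i_k+O(\delta_k).
$$

Given $\mathcal F_k$, the bracket is independent of $u^i_k$. By symmetry, $u^i_k$ has conditional mean $0$ and covariance $I/n^i$. The first two terms therefore have conditional means $0$ and $F^i(X_k)$. ∎

### B. Number and Size of the Pending Estimates

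*Proof of Lemma 3.* Let $m\le k$ be the last iteration at which the player found the queue empty. It exists because the queue is empty at iteration 1. Each of the iterations $m+1,\dots,k$ generates one estimate and removes one, so the number pending is the same after $k$ as after $m$. Every $G^i_t$ with $2\le t\le m-\bar d(m)$ had joined the queue by iteration $m$, and so had been removed. The indices pending after $m$ thus lie in $(m-\bar d(m),m]$, which contains $\lceil\bar d(m)\rceil\le\lceil\bar d(k)\rceil$ integers. ∎

*Proof of Lemma 4.* Let $M_k:=\max_{i,\,t\le k}\|G^i_t\|$, so that $\|\hat G^i_k\|\le M_k$. By Lemma 1 and $\delta_{k-1}=O(\delta_k)$,

$$
\|\hat X_k-\hat X_{k-1}\|=O(\delta_k+\gamma_{k-1}M_{k-1}).
$$

Each $J^i$ is Lipschitz on $\mathcal X$, so (1) gives $\|G^i_k\|\le C+C(\gamma_{k-1}/\delta_k)M_{k-1}$ for a constant $C$. Since $\alpha_\gamma>\alpha_\delta$, there is a deterministic $k_0$ such that for $k>k_0$

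$$
\|G^i_k\|\le C+\tfrac12M_{k-1}\le\max\{2C,M_{k-1}\}.
$$

Hence $M_k\le\max\{2C,M_{k_0}\}$ for all $k$, and $M_{k_0}=O(1/\delta_{k_0})$. ∎

### C. Almost-Sure Convergence of the Algorithm

*Proof of Theorem 1.* For $z\in\mathcal X$, put $w_k:=\gamma_k(X_k-z)$, and let $V_k:=G_k-\mathbb E[G_k\mid\mathcal F_k]$. Since $G_k=F(X_k)+B_k+V_k$, Lemma 1 gives

$$
D(z,X_{k+1})\le D(z,X_k)-\gamma_k\langle F(X_k),X_k-z\rangle+e_k(z), \tag{3}
$$

where

$$
e_k(z):=\langle G_k-\hat G_k,w_k\rangle-\langle V_k,w_k\rangle-\langle B_k,w_k\rangle+\gamma_k^2\|\hat G_k\|^2/\mu .
$$

**Step 1: Almost surely, $\sum_ke_k(z)$ converges for every $z\in\mathcal X$.**

For the first term of $e_k(z)$, define the backlog $Q_k:=\sum_{t\le k}(G_t-\hat G_t)$. Its $i$-th block is the sum of player $i$'s pending estimates, so $Q_k=O(k^{\alpha_d})$ by Lemmas 3 and 4. Summation by parts gives

$$
\sum_{k=1}^K\langle G_k-\hat G_k,w_k\rangle=\langle Q_K,w_{K+1}\rangle+\sum_{k=1}^K\langle Q_k,w_k-w_{k+1}\rangle . \tag{4}
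$$

Lemmas 1 and 4 give $X_k-X_{k+1}=O(\gamma_k)$. Also $\gamma_k-\gamma_{k+1}=O(\gamma_k/k)=O(\gamma_k^2)$, because $\alpha_\gamma\le1$. Hence $w_k-w_{k+1}=O(\gamma_k^2)$. The summands on the right of (4) are therefore $O(k^{\alpha_d-2\alpha_\gamma})$, which is summable by (2). The boundary term is $O(K^{\alpha_d-\alpha_\gamma})$, which tends to zero since $\alpha_d<2\alpha_\gamma-1\le\alpha_\gamma$.

For the second term, write $\langle V_k,w_k\rangle=\gamma_k\langle V_k,X_k\rangle-\langle\gamma_kV_k,z\rangle$. Both $\gamma_k\langle V_k,X_k\rangle$ and $\gamma_kV_k$ are martingale differences, of size $O(\gamma_k)$ by Lemma 4. As $\sum_k\gamma_k^2<\infty$, their partial sums are $L^2$-bounded martingales, and these converge a.s. [13, Sec. 12.1]. Neither involves $z$, so a single null set serves for all $z$.

The last two terms are $O(\gamma_k\delta_k+\gamma_k^2)$ by Lemmas 2 and 4, and are summable by (2).

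From now on, fix a sample path on which the conclusion of Step 1 holds.

**Step 2: For every CP $z$, $D(z,X_k)$ converges and $\liminf_k\langle F(X_k),X_k-z\rangle=0$.**

By Assumption 2, $a_k:=\langle F(X_k),X_k-z\rangle\ge0$. The sequence $H_k:=D(z,X_k)+\sum_{t\ge k}e_t(z)$ is bounded below, and (3) reads $H_{k+1}\le H_k-\gamma_ka_k$. Thus $H_k$ converges and $\sum_k\gamma_ka_k<\infty$. Both claims follow, since the tails $\sum_{t\ge k}e_t(z)$ tend to zero and $\sum_k\gamma_k=\infty$.

**Step 3: The sequence of play converges to a CP.**

Take any CP $x_*$. By Step 2, compactness, and continuity of $F$, the sequence $(X_k)$ has a cluster point $z$ with $\langle F(z),z-x_*\rangle=0$. Assumption 2 then gives $F(z)=F(x_*)$. Consequently, for all $x\in\mathcal X$,

$$
\langle F(z),x-z\rangle=\langle F(z),x-x_*\rangle=\langle F(x_*),x-x_*\rangle\ge0,
$$

so $z$ is a CP. By Step 2, $D(z,X_k)$ converges. By Assumption 4, it tends to zero along a subsequence, so its limit is zero and $X_k\to z$. Finally, $\alpha_\delta>1-\alpha_\gamma\ge0$ gives $\delta_k\to0$, and hence $\hat X_k\to z$. ∎
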